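# Predicting the Excess Risk of Kernel PCA from a Smaller Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded kernel, the excess reconstruction error of kernel PCA with $d$ components and $m$ training points is of order $\sqrt{d/m}$ in the worst case. We ask whether its actual value can be computed from data, possibly before most of the data are collected. Let $d\to\infty$ and $d/m\to0$. We show that $n\le m$ points determine it with expected error $o(\sqrt{d/m})$, uniformly over kernels bounded by one and over all distributions, if and only if $m=o(n\log d)$. A vanishing fraction of the sample is therefore enough. The main ingredient needs no eigengap: in this regime, all subspaces that minimize the empirical error up to $o(\sqrt{d/m})$ give asymptotically the same projection of a new point. For $n=m$ and $d_0\le d\le n/\log^8 n$, where $d_0$ is a numerical constant, we obtain the exact minimax rate $\sqrt{d/(n\log d)}$. When $d$ is proportional to $m$, prediction can be impossible even from half of the sample.

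## 1 Introduction

Kernel PCA replaces the feature space of a kernel by the $d$-dimensional subspace that best fits a training sample. Its statistical cost is the excess risk $\mathcal E_m$: the reconstruction error of the subspace learned from $m$ points, minus that of the best subspace. This number measures how much could still be gained by collecting more data.

Shawe-Taylor, Williams, Cristianini and Kandola [18] began the distribution-free study of this quantity. Zwald, Bousquet and Blanchard [20] proved bounds of order $\sqrt{d/m}$ for all bounded kernels, and faster ones in the presence of an eigengap. These results and their refinements [13, 16, 17] are upper bounds. The sharper ones involve population quantities that the user does not know, and none of them gives the value of $\mathcal E_m$ for the distribution at hand.

Here we estimate that value. We do so from a pilot sample of $n\le m$ points, so that the estimate is a forecast of the learning curve. Our main result locates the range of sample sizes over which a forecast is possible.

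> Consider kernels bounded by one and arbitrary distributions, and let $d\to\infty$ with $d/m\to0$. Then $\mathcal E_m$ can be predicted from $n\le m$ points with worst-case expected error $o(\sqrt{d/m})$ if and only if $m=o(n\log d)$.

Two difficulties have to be overcome. The first is that $\mathcal E_m$ depends on more than the covariance of the data, which is why the operator of the squared kernel enters the bounds of [20]. Estimating the spectrum is therefore not enough. We write $\mathcal E_m$ through the derivative of a sum of eigenvalues along the segment from the empirical to the true covariance. These sums can be estimated after inserting artificial duplicates into the pilot sample.

The second difficulty is that a derivative cannot be recovered from approximate values if it jumps. It would jump if two very different subspaces fitted the sample almost equally well. The usual way to exclude this is to assume an eigengap. We prove that no such assumption is needed when $1\ll d\ll m$, because the sampling noise itself rules out such near-ties. This also shows that kernel PCA is stable under the deletion of any $o(m)$ prescribed points. When $d$ is proportional to $m$, we give an example in which a single observation changes the risk by a constant.

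Section 2 fixes the notation. Section 3 treats sums of eigenvalues of Gram matrices larger than the observed one, and Section 4 contains the results on kernel PCA. Earlier work is discussed in Section 5. The longer proofs are in the appendices.

## 2 Preliminaries

We write $a\lesssim b$ when $a\le cb$ for a numerical constant $c$, and $a\asymp b$ when also $b\lesssim a$.

### 2.1 Operators and Sums of Eigenvalues

For operators on a separable Hilbert space, $\|A\|$ is the operator norm, $\|A\|_p$ is the Schatten norm, and $\langle A,B\rangle=\operatorname{tr}A^*B$. Fix $d\ge1$. For a positive trace-class operator $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, Fan's formula (see [15]) reads
$$\Phi(A):=\sum_{j\le d}\lambda_j(A)=\max_{Q\in\mathcal Q}\langle A,Q\rangle,\qquad \mathcal Q=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q=d\}.$$
The maximum is attained at the projector onto $d$ leading eigenvectors. The function $\Phi$ is convex, and $\|Q\|_2\le\sqrt d$ on $\mathcal Q$.

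### 2.2 Assumptions and Notation

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$, and put $\varphi_x=k(x,\cdot)$. The following is the only assumption on $k$ and $P$ in the paper.

**Assumption 1.** The kernel is measurable, $k(x,x)\le1$ for all $x$, and $\mathcal H$ is separable, of dimension at least $d$.

For a kernel bounded by $M$, all error bounds below are multiplied by $M$. As in [20], we use the uncentered covariance operators
$$C=\mathbb E\,\varphi_X\otimes\varphi_X,\qquad C_m=\frac1m\sum_{i\le m}\varphi_{X_i}\otimes\varphi_{X_i},\qquad W=C_m-C .$$
The nonzero eigenvalues of $C$ are those of the kernel integral operator. The nonzero eigenvalues of $C_m$ are those of the Gram matrix divided by $m$.

A $d$-dimensional subspace $V$ with projector $\Pi_V$ has true and empirical reconstruction errors
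$$R(V)=\operatorname{tr}C-\langle C,\Pi_V\rangle,\qquad R_m(V)=\operatorname{tr}C_m-\langle C_m,\Pi_V\rangle .$$
Kernel PCA returns a minimizer $V_m$ of $R_m$, with projector $\Pi_m$. Ties are broken by any measurable rule based on the sample. We set
$$\mathcal E_m=R(V_m)-\min_V R(V)=\Phi(C)-\langle C,\Pi_m\rangle,\qquad \gamma=\sqrt{d/m}.$$

### 2.3 Basic Facts

Since $\mathbb E\|W\|_2^2\le1/m$, we have $\sqrt d\,\mathbb E\|W\|_2\le\gamma$. The difference of two projectors of rank $d$ has Hilbert–Schmidt norm at most $\sqrt{2d}$, so $\mathbb E\,\mathcal E_m\le\sqrt2\,\gamma$. Convexity of $\Phi$ and averaging over subsamples give
$$\mathbb E\,\Phi(C_{m'})\le\mathbb E\,\Phi(C_m)\qquad\text{for } m'\ge m.\tag{1}$$

**Lemma 1.** *Let $z,z_1,\dots,z_r$ be bounded i.i.d. vectors, let $\Sigma=\mathbb E\,z\otimes z$, and let $A=\sum_i(z_i\otimes z_i-\Sigma)$. Then*
$$\mathbb E\|A\|_2^2=r\big(\mathbb E\|z\|^4-\|\Sigma\|_2^2\big),\qquad \mathbb E\|A\|_4^4\le16r\,\mathbb E\|z\|^8+3r^2\big\|\mathbb E[\|z\|^2z\otimes z]\big\|_2^2 .$$

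*Proof.* The identity follows from independence. Let $B_i$ be the summands of $A$. In the expansion of $\mathbb E\operatorname{tr}A^4$, terms in which some index occurs exactly once vanish. Since $\operatorname{tr}B_1B_2B_1B_2\le\operatorname{tr}B_1^2B_2^2$, the remaining terms total at most $r\,\mathbb E\|B_1\|_4^4+3r^2\|\mathbb EB_1^2\|_2^2$. Finally, $\mathbb E\|B_1\|_4^4\le16\,\mathbb E\|z\|^8$ and $0\preceq\mathbb EB_1^2\preceq\mathbb E[\|z\|^2z\otimes z]$. ∎

## 3 Eigenvalues of Gram Matrices Not Yet Observed

### 3.1 The Kernel Operator

The plug-in estimate $\Phi(C_n)$ of $\Phi(C)$ has a bias of order up to $\sqrt{d/n}$. As a tool, we need an estimate that gains a logarithm. It is built in Appendix A by polynomial approximation.

**Theorem 1.** *Under Assumption 1, for all $n$ and $d$ there is a function $\widehat\Phi$ of the Gram matrix of $X_1,\dots,X_n$ such that*
$$\mathbb E\,|\widehat\Phi-\Phi(C)|\lesssim\sqrt{\frac{d}{n\log(ed)}} .$$

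### 3.2 A Larger Sample

For $0\le s\le1$, define the random convex function
$$F(s)=\Phi\big((1-s)C_m+sC\big).$$
Thus $F(0)$ is the sum of the top $d$ eigenvalues of the normalized $m\times m$ Gram matrix, and $F(1)=\Phi(C)$.

To estimate $F(s)$ from $X_1,\dots,X_n$, draw independent labels $\ell_1,\dots,\ell_n$. With probability $1-s$, the label $\ell_j$ is uniform on $\{1,\dots,m\}$. Otherwise $\ell_j=m+j$. Replace each $X_j$ by $X_i$, where $i$ is the first index with $\ell_i=\ell_j$. Let $\widehat F(s)$ be the estimate $\widehat\Phi$ computed on this modified sample.

**Theorem 2.** *Under Assumption 1, for all $n,m,d$ and $s\in[0,1]$,*
$$\mathbb E|F(s)-\mathbb EF(s)|\le\frac1{\sqrt m},\qquad \mathbb E|\widehat F(s)-\mathbb EF(s)|\lesssim\sqrt{\frac d{n\log(ed)}}+\frac1{\sqrt m}.$$

*Proof.* Replacing one observation changes $F(s)$ by at most $1/m$. The first bound then follows from the Efron–Stein inequality.

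Let $X'_1,\dots,X'_{m+n}$ be i.i.d. with law $P$, independent of the labels. The modified sample has the same law as $(X'_{\ell_j})_{j\le n}$. Given $X'_1,\dots,X'_m$, with empirical measure $P'_m$, these points are i.i.d. with law $(1-s)P'_m+sP$. By Theorem 1, applied conditionally, $\widehat\Phi$ estimates the value of $\Phi$ at the covariance of this mixture. That value has the law of $F(s)$, and the first bound completes the proof. ∎

## 4 Application to Kernel PCA

### 4.1 Near-Minimizers Without an Eigengap

Lemma 3 of [20] says that, in the presence of an eigengap, a subspace with nearly minimal *true* error is close to the optimal one. For the *empirical* error, no gap is needed.

**Theorem 3.** *Under Assumption 1, let $\varepsilon\ge\max(1/d,\,d/m)$. Let $V$ be any random $d$-dimensional subspace, possibly depending on the sample, on $P$ and on further randomness, such that*
$$\mathbb E\,[R_m(V)-R_m(V_m)]\le\varepsilon\sqrt{d/m}.$$
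*Then, for an independent test point $X$,*
$$\mathbb E\,\|(\Pi_V-\Pi_m)\varphi_X\|^2\le26\,\varepsilon^{1/4},\tag{2}$$
$$\mathbb E\,\big|(R-R_m)(V)-(R-R_m)(V_m)\big|\lesssim\varepsilon^{1/16}\sqrt{d/m}.\tag{3}$$

The proof is in Appendix B, and its idea is as follows. Two distant near-minimizers generate a large convex set of near-minimizers. A few new observations could exploit this set to increase the expected sum of the top eigenvalues, which (1) forbids.

One consequence is that deleting a small fraction of the data hardly changes the projections.

**Corollary 1.** *Under Assumption 1, for $m/2\le l\le m$, the bounds (2) and (3) hold for $V=V_l$, with $\varepsilon=\max\big(2(m-l)/m,\ 1/d,\ d/m\big)$.*

*Proof.* The last $m-l$ points are independent of $V_l$. Hence
$$\mathbb E\langle C_m,\Pi_l\rangle=\mathbb E\Phi(C_l)-\frac{m-l}m\,\mathbb E\langle C_l-C,\Pi_l\rangle\ge\mathbb E\Phi(C_m)-\frac{m-l}m\sqrt{d/l},$$
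where we used (1). So $V_l$ satisfies the hypothesis of Theorem 3. ∎

### 4.2 Predicting the Excess Risk

For $n\le m$, put
$$\varepsilon=\sqrt{\frac m{n\log(ed)}}+\frac1{\sqrt d}+\frac dm .$$
When $\varepsilon\le1$, let $s=\varepsilon^{15/16}$ and define
$$\widehat{\mathcal E}=\widehat F(1)-\widehat F(0)-\frac{\widehat F(s)-\widehat F(0)}s,\qquad \widehat R=\operatorname{tr}C_n-\widehat F(1)+\widehat{\mathcal E}.$$
Both use only the Gram matrix of $X_1,\dots,X_n$ and the random labels. We can now state the main result.

**Theorem 4.** *Under Assumption 1, if $n\le m$ and $\varepsilon\le1$, then*
$$\mathbb E\,|\widehat{\mathcal E}-\mathcal E_m|+\mathbb E\,|\widehat R-R(V_m)|\lesssim\varepsilon^{1/16}\sqrt{d/m}.$$
*Moreover, for all $m$ and $d$,*
$$\mathbb E\,|\mathcal E_m-\mathbb E\,\mathcal E_m|\lesssim\big(d^{-1/2}+d/m\big)^{1/16}\sqrt{d/m}.\tag{4}$$

*Proof.* Let $\Pi^s$ be the projector onto $d$ leading eigenvectors of $C_m-sW$. The optimality of $\Pi_m$ and of $\Pi^s$ gives
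$$-\langle W,\Pi_m\rangle\le\frac{F(s)-F(0)}s\le-\langle W,\Pi^s\rangle .$$
Since $\mathcal E_m=F(1)-F(0)+\langle W,\Pi_m\rangle$, it follows that
$$0\le\mathcal E_m-\Big(F(1)-F(0)-\frac{F(s)-F(0)}s\Big)\le\langle W,\Pi_m-\Pi^s\rangle.\tag{5}$$
Write $a\gamma$ for the expectation of the right-hand side.

The optimality of $\Pi^s$ also gives $\langle C_m,\Pi_m-\Pi^s\rangle\le s\langle W,\Pi_m-\Pi^s\rangle$. Theorem 3 therefore applies to the range of $\Pi^s$, with parameter $\max(\varepsilon,sa)$. By (3), $a\lesssim\max(\varepsilon,sa)^{1/16}$, and hence
$$a\lesssim\max(\varepsilon^{1/16},s^{1/15})=\varepsilon^{1/16}.$$

By Theorem 2, each value of $F$ is estimated with expected error $\lesssim\varepsilon\gamma$. Replacing $F$ by $\widehat F$ in (5) thus costs $\lesssim\varepsilon\gamma/s=\varepsilon^{1/16}\gamma$. This proves the bound for $\widehat{\mathcal E}$.

For $\widehat R$, note that $R(V_m)=\operatorname{tr}C-F(1)+\mathcal E_m$ and $\mathbb E|\operatorname{tr}C_n-\operatorname{tr}C|\le n^{-1/2}\lesssim\varepsilon\gamma$.

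For (4), we may assume that $d^{-1/2}+d/m\le1$. Repeat the argument with this number as $\varepsilon$ and with $\mathbb EF$ in place of $\widehat F$. This places $\mathcal E_m$ within the stated distance of a deterministic number, and hence within twice that distance of its mean. ∎

### 4.3 Optimality

For $n\le m$, let
$$\mathcal R(n,m,d)=\inf_{\widetilde{\mathcal E}}\ \sup_{k,P}\ \mathbb E\,|\widetilde{\mathcal E}-\mathcal E_m| .$$
The supremum is over all pairs satisfying Assumption 1. The infimum is over all predictors, possibly randomized, that know $k$ and observe $X_1,\dots,X_n$. Below, $d_0$ is a sufficiently large numerical constant.

**Theorem 5.** *For $d_0\le d\le m$ and $n\le m$,*
$$\mathcal R(n,m,d)\gtrsim\min\Big(\sqrt{\frac dm},\ \sqrt{\frac d{n\log d}}\Big).$$

Taking $n=1$ and the predictor zero shows that $\sqrt{d/m}$ is indeed the worst-case order of $\mathbb E\,\mathcal E_m$. Theorems 4 and 5 together give the announced threshold.

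**Corollary 2.** *Along any sequence with $n\le m$, $d\to\infty$ and $d/m\to0$,*
$$\mathcal R(n,m,d)=o\big(\sqrt{d/m}\big)\quad\Longleftrightarrow\quad m=o(n\log d).$$

When the whole sample is available, we obtain the exact rate.

**Corollary 3.** *For $d_0\le d\le n/\log^8n$ and $n\geq d$, we have $\mathcal R(n,n,d)\asymp\sqrt{d/(n\log d)}$.*

*Proof.* Only the upper bound remains to be shown. Let $r=\lceil n/\sqrt d\rceil$ and use the estimate
$$\widehat\Phi-\frac1r\sum_{i>n-r}\|\Pi_{n-r}\varphi_{X_i}\|^2 .$$
The first term is controlled by Theorem 1. The average estimates $\langle C,\Pi_{n-r}\rangle$ with expected error at most $r^{-1/2}\le d^{1/4}/\sqrt n$. Corollary 1 and its proof give
$$\mathbb E|\langle C,\Pi_{n-r}-\Pi_n\rangle|\lesssim(d^{-1/2}+d/n)^{1/16}\sqrt{d/n}.$$
In the stated range, all three errors are $\lesssim\sqrt{d/(n\log d)}$. ∎

Finally, the condition $d/m\to0$ cannot be removed from Corollary 2.

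**Theorem 6.** *For every sufficiently large $m$, there are $d\asymp m$ and a pair $(k,P)$ satisfying Assumption 1 with the following property. Every predictor based on $X_1,\dots,X_{\lfloor m/2\rfloor}$, even one that knows $P$, has $\mathbb E|\widetilde{\mathcal E}-\mathcal E_m|\gtrsim1$.*

## 5 Discussion

The results of [13, 16, 17, 18, 20] bound the reconstruction error from above. Its limiting value can be obtained from random matrix theory, notably the eigenvector formulas of Ledoit and Péché [11], when the data are a linear image of independent coordinates. The extrapolation of spectra from submatrices in [1] likewise rests on free probability. Kernel features need not have such structure, and Theorem 4 assumes none. Bartz [2] points to the instability of eigenvectors as the obstacle to analysing cross-validated estimates of explained variance. Corollary 1 overcomes it for principal subspaces when $1\ll d\ll m$.

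A logarithmic prediction horizon is known for the number of unseen species. That problem goes back to Good and Toulmin [6], and the horizon $n\log n$ was obtained in [14, 19]. Those proofs work with the counts of individual symbols. In our language this is the kernel $\mathbf 1_{x=y}$, for which all the operators $\varphi_x\otimes\varphi_x$ commute. Corollary 2 concerns the test error of a learning algorithm, with no commutativity.

The closest antecedent of Theorem 3 is due to Caponnetto and Rakhlin [4]. They show that over a fixed Donsker class, the set of $o(m^{-1/2})$-minimizers of the empirical risk has vanishing $L^2$ diameter. Our statement is quantitative and uniform in the distribution. It also allows the much larger tolerance $o(\sqrt{d/m})$ with $d$ growing. Its proof uses an identity of the kind exploited by Reiß and Wahl [16].

Polynomial approximation and the use of two priors come from the theory of nonsmooth functionals [3, 12]; see [7] for sorted discrete distributions. Cycle statistics were used for spectrum estimation by Kong and Valiant [10], under independence of coordinates. Koltchinskii [9] treats trace functionals for Gaussian data. Expansions of perturbed Chebyshev recurrences like the one in Appendix A appear in [5].

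Our results have limits. The accuracy is additive, on the worst-case scale $\sqrt{d/m}$. It is informative when the eigenvalues near $\lambda_d$ are numerous and carry substantial variance, which is where eigengap bounds fail. For quickly decaying spectra, the local bounds of [16, 20] say more. The exponents $1/4$ and $1/16$ are not claimed to be optimal, so for $n\le m\ll n\log d$ the exact rate remains open outside Corollary 3. We have not addressed the cost of computing $\widehat\Phi$.

## 6 Conclusion

For bounded kernels and $1\ll d\ll m$, the excess risk of kernel PCA is deterministic up to $o(\sqrt{d/m})$. It can be computed to that accuracy, uniformly over distributions, from $n\le m$ observations exactly when $n\gg m/\log d$. The reason is that near-optimal empirical subspaces are essentially unique, with or without an eigengap. It would be interesting to obtain a local version whose accuracy adapts to the decay of the spectrum, and to find the best exponent in (2).

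## References

1. S. Ameli, C. van der Heide, L. Hodgkinson, M. W. Mahoney. Spectral estimation with free decompression. arXiv:2506.11994, 2025.
2. D. Bartz. Cross-validation based nonlinear shrinkage. arXiv:1611.00798, 2016.
3. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
4. A. Caponnetto, A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *JMLR* 7, 2006.
5. C. De Sa, B. He, I. Mitliagkas, C. Ré, P. Xu. Accelerated stochastic power iteration. *AISTATS*, 2018.
6. I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.
7. Y. Han, J. Jiao, T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.
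8. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
9. V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321, 2024.
10. W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
11. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 2011.
12. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
13. C. Milbradt, M. Wahl. High-probability bounds for the reconstruction error of PCA. *Statist. Probab. Lett.* 161, 2020.
14. A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
15. M. L. Overton, R. S. Womersley. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM J. Matrix Anal. Appl.* 13, 1992.
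16. M. Reiß, M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48, 2020.
17. A. Rudi, G. D. Canas, L. Rosasco. On the sample complexity of subspace learning. *NIPS*, 2013.
18. J. Shawe-Taylor, C. Williams, N. Cristianini, J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inform. Theory* 51, 2005.
19. G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.
20. L. Zwald, O. Bousquet, G. Blanchard. Statistical properties of kernel principal component analysis. *COLT*, 2004.

## A Unbiased Estimation of Polynomial Traces

Let $\mathcal G_T$ be the compact set of polynomials $h$ of degree less than $T$ such that, on $[0,2]$, we have $0\le h\le1$ and $h$ has total variation at most one. Put $p_h(\lambda)=\int_0^\lambda h$.

For $1\le j\le n$, let $\mathcal U(\lambda^j)$ be the average of
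$$k(X_{i_1},X_{i_2})\,k(X_{i_2},X_{i_3})\cdots k(X_{i_j},X_{i_1})$$
over distinct indices $i_1,\dots,i_j\le n$. Extend $\mathcal U$ by linearity, so that $\mathbb E\,\mathcal U(p)=\operatorname{tr}p(C)$. For $T\le n$, define
$$\Psi(h)=d\int_0^2(1-h)+\operatorname{tr}p_h(C),\qquad \widehat\Psi(h)=d\int_0^2(1-h)+\mathcal U(p_h).$$

**Lemma 2.** *If $L\ge2\sqrt d$ is an integer and $T=2L-1$, then*
$$0\le\min_{\mathcal G_T}\Psi-\Phi(C)\lesssim\sqrt d/L.$$

*Proof.* Let $N(\lambda)$ be the number of eigenvalues of $C$ exceeding $\lambda$, and write $\lambda_d=\lambda_d(C)\le1/d$. We have $N(\lambda)\le1/\lambda$ and $\int N\le1$. Since $\Phi(C)=\int_0^2\min(d,N)$ and $\Psi(h)=\int_0^2[d(1-h)+Nh]$,
$$0\le\Psi(h)-\Phi(C)\le d\int_{\lambda_d}^2(1-h)+\int_0^{\lambda_d}Nh.\tag{6}$$

Substitute $\lambda=1-\cos\theta$ with $0\le\theta\le\pi$. Then $\lambda_d$ corresponds to an angle $\theta_0\le\pi/(2\sqrt d)$. Choose $a>0$ such that $\theta_1=\theta_0+a$ satisfies
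$$a\theta_1=\frac3{L\sqrt d}.$$
The condition $L\ge2\sqrt d$ gives $a\ge1/L$ and $\theta_1<\pi$.

Let $\xi\in[-\pi,\pi]$ have the Jackson density, proportional to $(\sin(L\xi/2)/\sin(\xi/2))^4$. It satisfies $\mathbb P(|\xi|\ge u)\lesssim(Lu)^{-3}$. Define
$$h(1-\cos\theta)=\mathbb P\big(\cos(\theta+\xi)\le\cos\theta_1\big).$$
The right-hand side is an even trigonometric polynomial of degree at most $2L-2$. Its total variation on the circle is at most two. Hence $h\in\mathcal G_T$, and
$$|h(1-\cos\theta)-\mathbf 1_{\theta\ge\theta_1}|\lesssim\min\big(1,(L|\theta-\theta_1|)^{-3}\big).$$

The first term in (6) is therefore $\lesssim d(a\theta_1+\theta_1/L+L^{-2})\lesssim d\,a\theta_1$.

In the second term, the range $\theta\le\theta_1/2$ contributes $\lesssim(L\theta_1)^{-3}$. On the range $\theta_1/2\le\theta\le\theta_0$ we have $N\sin\theta\le\cot(\theta/2)\le4/\theta_1$, so this range contributes $\lesssim(\theta_1L^3a^2)^{-1}$. Both contributions are $\lesssim(L^2a\theta_1)^{-1}$.

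By the choice of $a$, both $d\,a\theta_1$ and $(L^2a\theta_1)^{-1}$ are of order $\sqrt d/L$. ∎

**Lemma 3.** *If $T\le n/2$, then*
$$\mathbb E\sup_{\mathcal G_T}|\widehat\Psi-\Psi|\lesssim n^{-1/2}e^{17T^2/n}.$$

*Proof.* Write $\varphi_i=\varphi_{X_i}$, $A_i=\varphi_i\otimes\varphi_i$ and $B_i=A_i-C$. Each cycle in the definition of $\mathcal U$ equals $\operatorname{tr}A_{i_1}\cdots A_{i_j}$.

Suppose that $\operatorname{tr}p(C+B)=\operatorname{tr}p(C)+\sum_{q\ge1}G_q(B,\dots,B)$, where $G_q$ is $q$-linear. Expanding $A_i=C+B_i$ gives the Hoeffding decomposition
$$\mathcal U(p)-\operatorname{tr}p(C)=\sum_{q\ge1}\mathcal U_q(p),$$
where $\mathcal U_q(p)$ is the average of $G_q(B_{i_1},\dots,B_{i_q})$ over distinct indices. This average depends only on the symmetrization of $G_q$, so any choice of $G_q$ will do. Terms with different index sets are orthogonal. Centering an argument is an orthogonal projection in $L^2$. Hence
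$$\mathbb E\,\mathcal U_q(p)^2\le\binom nq^{-1}\mathbb E\,G_q(A_1,\dots,A_q)^2.\tag{7}$$

*The linear term.* We have $\mathcal U_1(p_h)=\langle C_n-C,h(C)\rangle$. Given $X_i$, draw $\zeta_i$ from the spectral measure of $C$ at the vector $\varphi_i$, placing the missing mass $1-\|\varphi_i\|^2$ at $-1$. Replace $h$ by zero on the negative half-line. Then $\mathcal U_1(p_h)$ is the conditional expectation, given the sample, of $\frac1n\sum_i h(\zeta_i)-\mathbb Eh(\zeta_1)$. Integration by parts bounds this quantity by twice the Kolmogorov–Smirnov statistic of the $\zeta_i$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\sup_h|\mathcal U_1(p_h)|\lesssim n^{-1/2}$.

*A convenient basis.* Let $U_l$ be the Chebyshev polynomial of the second kind, so that $U_l(\cos\theta)=\sin((l+1)\theta)/\sin\theta$. Put $\pi_j(\lambda)=\lambda U_{j-1}(1-\lambda)$ and write $p_h=\sum_{j=1}^T b_j\pi_j$. With $\lambda=1-\cos\theta$,
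$$g(\theta):=\frac{p_h(\lambda)\sin\theta}\lambda=\sum_jb_j\sin j\theta,\qquad g'(\theta)=(2-\lambda)h(\lambda)-\int_0^1h(u\lambda)\,du.$$
The total variation of $g'$ on $[0,\pi]$ is at most five. Therefore $|b_j|\le4/j^2$.

*The higher terms.* Put $D_l=U_l(I-C)$. On $[0,1]$ we have $\lambda U_l(1-\lambda)^2\le1/(2-\lambda)\le1$. Consequently, for every vector $v$,
$$\|D_l\|\le l+1,\qquad\|D_lCD_{l'}\|\le1,\qquad\mathbb E\langle v,D_l\varphi_X\rangle^2\le\|v\|^2.\tag{8}$$
Expand the generating function $\sum_lU_l(y)z^l=(1-2yz+z^2)^{-1}$ at $y=I-C-B$ in powers of $B$. For $p=\pi_j$, this shows that we may take
$$\begin{aligned}G_q(A_1,\dots,A_q)={}&(-2)^q\sum_{l_0+\dots+l_q=j-1-q}\operatorname{tr}\,CD_{l_0}A_1D_{l_1}\cdots A_qD_{l_q}\\&+(-2)^{q-1}\sum_{l_1+\dots+l_q=j-q}\operatorname{tr}\,A_1D_{l_1}\cdots A_qD_{l_q}.\end{aligned}$$

Each trace is the product of the chain $\prod_{i<q}\langle\varphi_i,D_{l_i}\varphi_{i+1}\rangle$ and one closing factor. Integrating $\varphi_q,\varphi_{q-1},\dots$ in turn and using (8), we see that the chain has $L^2$ norm at most one. The closing factor is bounded by $1$ in the first sum and by $j$ in the second. The two sums have $\binom{j-1}q$ and $\binom{j-1}{q-1}$ terms. Hence
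$$\|G_q(A_1,\dots,A_q)\|_{L^2}\le\frac{(1+q/2)(2j)^q}{q!}\le\frac{(4j)^q}{q!}.$$
Since $q\le j\le n/2$, inequality (7) yields $\mathbb E\,\mathcal U_q(\pi_j)^2\le(32j^2/n)^q/q!$. By orthogonality, $\sum_{q\ge2}\mathcal U_q(\pi_j)$ has $L^2$ norm at most $(32j^2/n)e^{16j^2/n}$. Combining this with the bound on $b_j$,
$$\mathbb E\sup_h\Big|\sum_{q\ge2}\mathcal U_q(p_h)\Big|\le\frac{128\,T}n\,e^{16T^2/n}\le\frac{128}{\sqrt n}\,e^{17T^2/n}.\qquad∎$$

## B Proofs

*Proof (of Theorem 1).* Let $L=\lfloor\sqrt{n\log(ed)}/20\rfloor$ and $T=2L-1$. If $L<2\sqrt d$, the claimed bound is at least a constant, and $\widehat\Phi=0$ suffices.

Otherwise $1600\,d\le n\log(ed)$. Together with $\log^2(ed)\le2d$, this gives $\log(ed)\le n$, and so $T\le n/2$. Put $\widehat\Phi=\min_{\mathcal G_T}\widehat\Psi$. By Lemmas 2 and 3,
$$\mathbb E|\widehat\Phi-\Phi(C)|\lesssim\frac{\sqrt d}L+\frac{(ed)^{0.17}}{\sqrt n}\lesssim\sqrt{\frac d{n\log(ed)}}.\qquad∎$$

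*Proof (of Theorem 3).* Both claims are trivial for $\varepsilon>1$, so assume $\varepsilon\le1$. Put
$$\Delta=\Pi_V-\Pi_m,\qquad e=R_m(V)-R_m(V_m),\qquad\Sigma=\Delta C\Delta .$$
Then $\|\Delta\|\le1$, $\operatorname{rank}\Delta\le2d$ and $\mathbb Ee\le\varepsilon\gamma$. The left-hand side of (2) is $\mathbb E\operatorname{tr}\Sigma$, and that of (3) is $\mathbb E|\langle W,\Delta\rangle|$.

**Step 1: a large set of near-minimizers.** The operator $\bar\Pi=(\Pi_V+\Pi_m)/2$ satisfies $\bar\Pi(I-\bar\Pi)=\Delta^2/4$. Hence $\Delta^2/4$ is dominated by both $\bar\Pi$ and $I-\bar\Pi$.

Let $\mathcal Z$ be the set of self-adjoint $Z$ with $\|Z\|\le1$ and $\operatorname{tr}Z\Delta^2=0$. For $Z\in\mathcal Z$, the operator $Q_Z=\bar\Pi+\Delta Z\Delta/4$ belongs to $\mathcal Q$. We have $\langle C_m,Q_Z+Q_{-Z}\rangle=2\Phi(C_m)-e$ and $\langle C_m,Q_{-Z}\rangle\le\Phi(C_m)$. Therefore
$$\langle C_m,Q_Z\rangle\ge\Phi(C_m)-e.\tag{9}$$

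**Step 2: adding observations.** Let $r=\lceil\varepsilon m\rceil\ge d$ and $\delta=r/m\le\min(1,2\varepsilon)$. Draw $r$ new points $X'_i$, independent of the sample and of $V$, and put $A=\sum_{i\le r}(\varphi_{X'_i}\otimes\varphi_{X'_i}-C)$. The covariance $C'$ of the enlarged sample satisfies
$$(1+\delta)C'=(1+\delta)C_m-\delta W+A/m.$$
Testing against $Q_Z$ and using (9),
$$(1+\delta)\Phi(C')\ge(1+\delta)\big(\Phi(C_m)-e\big)-\delta\sqrt d\,\|W\|_2+\frac{\langle A,\bar\Pi\rangle}m+\frac1{4m}\sup_{Z\in\mathcal Z}\langle\Delta A\Delta,Z\rangle .$$
Take expectations. Since $\mathbb E\langle A,\bar\Pi\rangle=0$, inequality (1) gives
$$\mathbb E\sup_{Z\in\mathcal Z}\langle\Delta A\Delta,Z\rangle\le16\,\varepsilon\sqrt{dm}.$$

If $\Delta\ne0$, let $Z_0=\operatorname{sign}(\Delta A\Delta)$ and $b=\operatorname{tr}(Z_0\Delta^2)/\operatorname{tr}\Delta^2\in[-1,1]$. Then $(Z_0-bI)/2\in\mathcal Z$. So the supremum is at least $\frac12(\|\Delta A\Delta\|_1-|\operatorname{tr}\Delta A\Delta|)$, and this also holds when $\Delta=0$. We have $\mathbb E|\operatorname{tr}\Delta A\Delta|\le\sqrt r$. Using $r\ge\varepsilon m$ and $\varepsilon\ge1/d$, we obtain
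$$\mathbb E\|\Delta A\Delta\|_1\le32\,\varepsilon\sqrt{dm}+\sqrt r\le33\sqrt{\varepsilon rd}.\tag{10}$$

**Step 3: large eigenvalues of $\Sigma$.** Let $t=\lambda_d(C_m)\le1/d$ and $H=C_m-tI$. Then $H$ commutes with $\Pi_m$, and $H=|H|(2\Pi_m-I)$. Also $\operatorname{tr}\Delta=0$ and
$$\Delta^2=(I-\Pi_m)\Delta(I-\Pi_m)-\Pi_m\Delta\Pi_m .$$
Together these give $e=-\operatorname{tr}H\Delta=\operatorname{tr}|H|\Delta^2$.

Let $J$ be the spectral projector of $\Sigma$ on $(2/d,\infty)$. Its rank is at most $\frac d2\operatorname{tr}\Sigma J\le d$. From $C=tI+H-W$ we get
$$\operatorname{tr}\Sigma J\le\frac{\operatorname{rank}J}d+e+\sqrt d\,\|W\|_2\le\frac12\operatorname{tr}\Sigma J+e+\sqrt d\,\|W\|_2 .$$
Thus $\mathbb E\operatorname{tr}\Sigma J\le4\gamma\le4\sqrt\varepsilon$.

**Step 4: small eigenvalues of $\Sigma$.** Let $\mathbb E'$ denote expectation given the original sample and $V$. Put
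$$z=(I-J)\Delta\varphi_X,\qquad\nu=\mathbb E'\|z\|^4,\qquad A_0=(I-J)\Delta A\Delta(I-J).$$
We have $\|z\|\le1$. The operator $\mathbb E'z\otimes z=\Sigma(I-J)$ has norm at most $2/d$ and trace at most $\sqrt\nu\le1$. The operator $\mathbb E'[\|z\|^2z\otimes z]$ has norm at most $2/d$ and trace $\nu$.

Suppose that $\nu\ge4/d$. Lemma 1 and $r\ge d$ give
$$\mathbb E'\|A_0\|_2^2\ge r\nu/2,\qquad\mathbb E'\|A_0\|_4^4\le16r\nu+6r^2\nu/d\le22\,r^2\nu/d .$$
By Hölder's inequality,
$$\mathbb E'\|A_0\|_1\ge\frac{(\mathbb E'\|A_0\|_2^2)^{3/2}}{(\mathbb E'\|A_0\|_4^4)^{1/2}}\ge\frac{\nu\sqrt{rd}}{14}.$$
Since $\|A_0\|_1\le\|\Delta A\Delta\|_1$, in all cases
$$\nu\le\frac4d+\frac{14\,\mathbb E'\|\Delta A\Delta\|_1}{\sqrt{rd}}.$$
By (10), $\mathbb E\nu\le466\sqrt\varepsilon$. Adding the bound of Step 3,
$$\mathbb E\operatorname{tr}\Sigma\le4\sqrt\varepsilon+\sqrt{466}\,\varepsilon^{1/4}\le26\,\varepsilon^{1/4}.$$
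This proves (2).

**Step 5: the generalization gap.** Put $\rho=\varepsilon^{1/4}\ge d/m$ and $G=C+(\rho/d)I$. The vector $y=G^{-1/4}\varphi_X$ satisfies $\|y\|^2\le\sqrt{d/\rho}$. Therefore
$$\big\|\mathbb E[\|y\|^2y\otimes y]\big\|_2^2\le\frac d\rho\operatorname{tr}C^2G^{-1}\le\frac d\rho .$$
Lemma 1 gives $\mathbb E\|G^{-1/4}WG^{-1/4}\|_4^4\le19\,d/(\rho m^2)$. On the other hand, since $\operatorname{rank}\Delta\le2d$,
$$\|G^{1/4}\Delta G^{1/4}\|_{4/3}\le(2d)^{1/4}(\operatorname{tr}G\Delta^2)^{1/2}\le(2d)^{1/4}(\operatorname{tr}\Sigma+2\rho)^{1/2}.$$
Hölder's inequality for Schatten norms, the Cauchy–Schwarz inequality and (2) now yield
$$\mathbb E|\langle W,\Delta\rangle|\lesssim\Big(\frac d{\rho m^2}\Big)^{1/4}d^{1/4}\rho^{1/2}=\varepsilon^{1/16}\gamma.\qquad∎$$

*Proof (of Theorem 5).* We use the kernel $\mathbf 1_{x=y}$ on $\{1,\dots,2d\}$, so that $\mathcal H=\mathbb R^{2d}$.

**Two priors.** Let $w$ be the probability density proportional to $(\sin\xi/\xi)^4$. It has a finite second moment. Its Fourier transform $\hat w$ is nonnegative and supported in $[-4,4]$. Hence
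$$w_\pm(\xi)=w(\xi)(1\pm\cos5\xi)$$
are symmetric probability densities. From $|\xi|=\frac1\pi\int_{\mathbb R}(1-\cos t\xi)\,t^{-2}\,dt$ we get
$$g:=\mathbb E_-|\xi|-\mathbb E_+|\xi|=\frac1\pi\int_{\mathbb R}\frac{\hat w(t-5)+\hat w(t+5)}{t^2}\,dt>0 .$$

Let $\beta=\beta_0\min\big(1,\sqrt{m/(n\log d)}\big)$, where $\beta_0$ is a small constant. Draw $\xi_1,\dots,\xi_{2d}$ i.i.d. from $w_+$, or i.i.d. from $w_-$, and set
$$p_a=\Big(\frac1{\sqrt{2d}}+\frac{\beta\xi_a}{\sqrt m}\Big)^2,\qquad S=\sum_ap_a,\qquad P(a)=\frac{p_a}S .$$
All $O_{\mathbb P}$ terms below are uniform in the parameters. The triangle inequality in $\mathbb R^{2d}$ and $d\le m$ give $S=1+O_{\mathbb P}(\beta)$.

A sample of size $l\in\{n,m\}$ can be generated as follows. Given the $\xi_a$, draw independent counts $N_a\sim\mathrm{Poi}(200\,l\,p_a)$. List each $a$ exactly $N_a$ times, in uniformly random order, and keep the first $l$ entries. The list is too short with probability at most $\mathbb P(S<1/2)+e^{-50}$. This is below $0.01$ for small $\beta_0$, and we include it in the failure probabilities below.

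**The excess risks differ.** Put $u=\beta\sqrt{2d/m}$. Expanding the square in $p_a$ and using $\operatorname{tr}\Pi_m=d$,
$$\frac{S\,\mathcal E_m}u=\frac1d\max_{|I|=d}\sum_{a\in I}\xi_a-\frac1d\sum_a\xi_a(\Pi_m)_{aa}+O_{\mathbb P}(\beta).$$
The first term equals $\frac1{2d}\sum_a(\xi_a+|\xi_a-\mu|)$, where $\mu$ is an empirical median. It tends to $\mathbb E_\pm|\xi|$ in probability as $d\to\infty$.

For the second term, take $l=m$, and replace $\Pi_m$ by a fixed projector if the list is too short. Given the counts, the $\xi_a$ are independent of each other and of $\Pi_m$. The term therefore equals
$$\frac1d\sum_a\mathbb E[\xi_a\mid N_a]\,(\Pi_m)_{aa}+O_{\mathbb P}(d^{-1/2}).$$
The total variation distance between $\mathrm{Poi}(x)$ and $\mathrm{Poi}(x')$ is at most $|\sqrt x-\sqrt{x'}|$. Compare the law of $N_a$ given $\xi_a$ with its law given $\xi_a=0$, and use $\mathbb E\xi_a=0$. This gives
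$$\mathbb E\big|\mathbb E[\xi_a\mid N_a]\big|=\sup_{|f|\le1}\mathbb E[\xi_af(N_a)]\le2\sqrt{200}\,\beta\,\mathbb E\xi_a^2 .$$
So the second term is $O_{\mathbb P}(\beta+d^{-1/2})$. For small $\beta_0$ and large $d_0$, it follows that under either prior
$$\mathbb P_\pm\Big(\big|\mathcal E_m/u-\mathbb E_\pm|\xi|\big|\le g/4\Big)\ge0.9 .\tag{11}$$

**The pilot samples are indistinguishable.** Now take $l=n$. Given $\xi_a=\xi$, the count $N_a$ equals $j$ with probability
$$f_j(\xi)=e^{-v^2}\frac{v^{2j}}{j!},\qquad v=\sqrt{100\,n/d}+b\,\xi,\qquad b^2=\frac{200\,n\beta^2}m\le\frac{200\,\beta_0^2}{\log d}.$$
The total variation distance between the two marginal laws of $N_a$ is at most
$$\sum_j\Big|\int w(\xi)\,e^{5i\xi}f_j(\xi)\,d\xi\Big| .$$
The integrands are entire and decay in horizontal strips, so we may move the contour to $\xi+iy$ with $y>0$. On that line,
$$|w|\lesssim\frac{e^{4y}}{(1+\xi^2)^2},\qquad|e^{5i(\xi+iy)}|=e^{-5y},\qquad\sum_j|f_j|=e^{|v|^2-\operatorname{Re}v^2}=e^{2b^2y^2}.$$
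The choice $y=1/(4b^2)$ shows that the distance is $\lesssim e^{-1/(8b^2)}$, which is at most $d^{-2}$ for small $\beta_0$. The $2d$ counts are independent under each prior. For $d\ge d_0$, the two laws of the pilot sample are therefore within $0.1$ in total variation.

Given a predictor, guess the prior by comparing $\widetilde{\mathcal E}/u$ with the midpoint of the two values $\mathbb E_\pm|\xi|$. Under one of the priors, the guess is wrong with probability at least $0.45$. By (11), $|\widetilde{\mathcal E}-\mathcal E_m|\ge gu/4$ with probability at least $0.35$ under that prior. Since $u$ has the order of the claimed bound, the theorem follows. ∎

*Proof (of Theorem 6).* On $\{0,1,\dots,2m\}$, give mass $q=1/(3m+1)$ to $0$ and to each odd point. Give mass $2q$ to each positive even point. Put $a_0=3^{2m+1}$ and $a_j=(-3)^j$ for $j\ge1$, and define
$$G=\operatorname{diag}(1/a_j)+\mathbf 1\mathbf 1^{\top},\qquad D=\operatorname{diag}(\delta^j),\qquad K=I+\alpha DGD .$$
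We take $\delta>0$ small and then $\alpha>0$ small, and use $K$ as the kernel. It is bounded by $2$, and dividing it by $2$ at the end only changes constants. In the coordinates $\varphi_j=K^{1/2}e_j$ we have $mC_m=K^{1/2}NK^{1/2}$, where $N$ is the diagonal matrix of counts.

**Choice of $d$.** Let $\Pi^+$ be the spectral projector of $mC_m$ on $(1,\infty)$. By interlacing, replacing one observation changes its rank by at most one. Let $d$ be the integer nearest to the expected rank. The projectors $\Pi^+$ and $\Pi_m$ are nested, and $\|C\|\lesssim1/m$. The Efron–Stein inequality therefore gives
$$\mathbb E\,|\langle C,\Pi^+-\Pi_m\rangle|\lesssim m^{-1/2}.\tag{12}$$

**The limit of $\Pi^+$.** Let $\mathcal I$ be the set of points observed exactly once. The principal minor of $G$ on an index set $B$ is $(1+\sum_Ba_j)/\prod_Ba_j$, which is never zero. Hence $G_{\mathcal I}=L\Lambda L^\top$, with $L$ unit lower triangular and $\Lambda$ diagonal and invertible.

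Let $\alpha\to0$. By first-order perturbation theory [8, Ch. II], $\Pi^+$ tends to the sum of the coordinate projector on $\{j:N_{jj}\ge2\}$ and the positive spectral projector of $(DGD)_{\mathcal I}$.

Next write $(DGD)_{\mathcal I}=L_\delta\Lambda_\delta L_\delta^\top$, where $\Lambda_\delta=D\Lambda D$ and $L_\delta=DLD^{-1}$, with $D$ restricted to $\mathcal I$. As $\delta\to0$, $L_\delta$ tends to the identity. A unit eigenvector $v$ with eigenvalue $\mu$ satisfies
$$\mu\,\langle v,L_\delta^{-\top}e_j\rangle=(\Lambda_\delta)_{jj}\,\langle v,L_\delta e_j\rangle .$$
So $v_j\to0$ whenever $\mu$ and $\Lambda_{jj}$ have opposite signs. The positive spectral projector therefore tends to the coordinate projector on $\{j:\Lambda_{jj}>0\}$.

There are finitely many possible samples. We can thus fix $\delta$ and $\alpha$ so that, for all of them, $\langle C,\Pi^+\rangle$ is within $1/m$ of the $P$-mass of the selected points. All repeated points are selected, so $d\asymp m$.

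**The effect of the point $0$.** Each $\Lambda_{jj}$ is a ratio of consecutive leading minors of $G_{\mathcal I}$. The formula for the minors gives the following rules for $j\ge1$ in $\mathcal I$.

- If $0\in\mathcal I$, all partial sums $1+\sum a_i$ are positive. So $j$ is selected exactly when it is even.
- If $0\notin\mathcal I$, each partial sum has the sign of its last term. So $j$ is selected exactly when it is first in $\mathcal I$ or its predecessor in $\mathcal I$ is even.

Let $S_1$ and $S_0$ be the masses selected among the points $j\ge1$ by the first and the second rule, respectively, including the repeated points. Write $j^+$ for the successor of $j$ in $\mathcal I$, with $P(j^+)=0$ if there is none. Then
$$S_1-S_0\ \ge\sum_{j\in\mathcal I,\ j\ge2\text{ even}}\big(P(j)-P(j^+)\big)-2q\ \ge\ q\,\#\{i\ge1:\ 2i\in\mathcal I,\ 2i+1\in\mathcal I\}-2q .$$

Let $E_0$ be the event that $0$ is not observed. Let $E_1$ be the event that it is observed exactly once, after time $\lfloor m/2\rfloor$. Both events have probability $\gtrsim1$.

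Given $E_0$, each of the $m-1$ pairs $\{2i,2i+1\}$ lies in $\mathcal I$ with probability $\gtrsim1$. So $\mathbb E[S_1-S_0\mid E_0]\gtrsim1$ for large $m$. Deleting one observation changes $S_1$ by $O(1/m)$, and hence $\mathbb E[S_1\mid E_1]=\mathbb E[S_1\mid E_0]+O(1/m)$. Together with (12), this gives
$$\mathbb E[\mathcal E_m\mid E_0]-\mathbb E[\mathcal E_m\mid E_1]\gtrsim1 .$$
The first $\lfloor m/2\rfloor$ observations have the same law given $E_0$ as given $E_1$. Any predictor based on them therefore has expected error $\gtrsim1$ on one of the two events. ∎
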